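\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{tikz}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\Hl}{\mathcal{H}}
\newcommand{\down}{{\downarrow}}
\newcommand{\di}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\ra}{\rightarrow}
\newcommand{\kn}{\text{\textcircled{k}}}
\newcommand{\simple}{\gB(\langle r\rangle,\kn)}
\newcommand{\Uni}{\textsc{Unique}}
\newcommand{\Tri}{\textsc{Triangle}}
\newcommand{\Spy}{\textsc{Spy}}
\newcommand{\SpyAt}{\textsc{Spy}$_@$}
\newcommand{\Anc}{\textsc{Anchor}}
\newcommand{\rt}{\mathit{right}}
\newcommand{\up}{\mathit{up}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Decidability of Modal Logics with Binding:\\
A Complete Classification by Operator Patterns}
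\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify the fragments of hybrid logic obtained by prescribing, up to
subwords, which sequences of boxes, diamonds and binders may stand above a
bound variable. For each of them, with nominals and any choice of $@$,
converse and global modalities, we determine whether satisfiability and
finite satisfiability over arbitrary frames are decidable, and whether the
finite model property holds. In $\Hl(@,\down)$ exactly three such fragments
are maximal decidable, and one of them properly extends the
$\bx\down\bx$-free fragment of ten Cate and Franceschet. In Hoffmann's
memory logic without propositional symbols there are exactly two.
\end{abstract}

\section{Modal Logics, Binders and Patterns}

A modal formula inspects a graph by walking along its edges, and it cannot
tell when the walk returns to a state. \emph{Hybrid logics}~\cite{AtC} remove
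this limitation. A \emph{nominal} names a fixed state, the operator $@$ jumps
to a named state, and Goranko's \emph{binder} $\down x$~\cite{Gor} gives the
name $x$ to the current state. Thus $\bx\down x.\bx\di\di x$ says that every
edge leaving a successor of the current state can be undone in two steps.

The price is undecidability. Blackburn and Seligman~\cite{BS} proved it with
a \emph{spy}, a state that sees a whole grid. Their argument was later
carried out without $@$~\cite{ABM}, and with a single
variable~\cite{Marx}.

Decidability can be recovered on special frames, such as transitive
ones~\cite{MSSW}, or by giving up Boolean connectives~\cite{MMSTWW,BCGM}.
On arbitrary frames and with all connectives, the main positive results
restrict the nesting of operators. Ten Cate and Franceschet~\cite{tCF} forbid
a binder to occur both below a box and above a box, and Cialdea
Mayer~\cite{CM} adds transitive relations to that fragment. Gor\'in and
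Schr\"oder~\cite{GS1,GS2} allow one variable, used at most two modalities
below its binder, and show that three modalities are too many.

In first-order logic, results of this kind grew into a complete
classification of the decidable quantifier prefixes~\cite{BGG}. To our
knowledge, no such classification has been given for logics with binders.

\section{Implicit Binding}

\emph{Memory logics}~\cite{AFFM} replace names by a set of remembered states.
Hoffmann~\cite{Hof} studies a minimal one, $\simple$. It has no propositional
symbols, every step remembers the state that it leaves, and the constant
$\kn$ tests the memory:
$$
\begin{array}{lcl}
\gM,S,a\models\di\varphi & \mbox{iff} &
  \gM,S\cup\{a\},b\models\varphi \mbox{ for some successor $b$ of $a$}\\
\gM,S,a\models\kn & \mbox{iff} & a\in S.
\end{array}
$$
He proves that satisfiability from the empty memory is undecidable. So
weakening the binder does not help. In this logic one cannot even choose
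where to bind, and what is left to restrict is the order of boxes and
diamonds.

We determine which orders lead to undecidability on the class of all frames,
both for $\simple$ and for the hybrid languages with nominals. In
$\Hl(@,\down)$ there are three ingredients: making a successor unique,
showing it to the spy, and closing a triangle. Each is supplied by a few
words of at most five operators. Any way of supplying all three is
undecidable, and omitting any one of them restores decidability. Without $@$
a fourth ingredient appears, and with converse or global modalities only two
are needed (Theorem~\ref{main}). Two are also needed in $\simple$
(Theorem~\ref{memory}).

We borrow the spy from~\cite{BS}, the coding of labels by dead-end chains
from~\cite{Hof}, and the replacement of outermost binders by nominals
from~\cite{tCF}. The idea that two steps of self-reference amount to
counting is due to Gor\'in and Schr\"oder~\cite{GS2}.

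\section{The $\gL[\Pi]$ fragments}

Formulas are in negation normal form. Those of $\Hl(\down)$ are given by
$$F ~:=~ \top \mid \bot \mid \alpha \mid \neg\alpha \mid F\wedge F \mid
F\vee F \mid \di F \mid \bx F \mid \down x.F$$
where $\alpha$ is a propositional symbol, a nominal or a variable. They are
interpreted as usual in Kripke models with one relation $R$. A state is
\emph{named} if a nominal denotes it.

A \emph{hybrid language} $\gL$ is $\Hl(\down)$, with or without
propositional symbols, extended with any of the following: the operators
$@_u$ for nominals and variables $u$; the converse modalities $\di^-,\bx^-$;
the global modalities.

\begin{definition}
The \emph{word} of an occurrence of a variable $x$ (as $x$, $\neg x$ or
$@_x$) is the sequence of boxes, diamonds and binders above it, read from the
root. Converse and global modalities are also recorded as $\bx$ or $\di$.
For $\Pi\subseteq\{\bx,\di,\down\}^*$, the fragment $\gL[\Pi]$ consists of
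the sentences of $\gL$ all of whose words are subwords of members of $\Pi$.
\end{definition}

Subwords need not be contiguous. For example, the only word of
$\bx\down x.\bx(\bx\bot\vee\di x)$ is $\bx\down\bx\di$. Every fragment
contains all formulas without variables. Section~\ref{closing} discusses the
convention in which their modalities are counted too.

Here are the ingredients. Each occurrence of $Q$ stands for $\bx$ or $\di$,
independently of the others.
\begin{center}
\begin{tabular}{ll}
\Uni   & $\bx\down Q\bx$\\
\Tri   & $\bx\down QQQ$\\
\SpyAt & $\bx Q\down\di$, \quad $\bx\down\di Q$\\
\Spy   & $\bx Q\down Q\di$, \quad $\bx\down Q\di Q$\\
\Anc   & $\bx\down\bx\bx$, \quad $\bx\down\di\di\bx$, \quad
         $\bx\bx\down QQ$, \quad $\bx\down\di\down QQ$
\end{tabular}
\end{center}
We say that $\Pi$ \emph{has} a word if it is a subword of a member of $\Pi$.
It has an ingredient if it has at least one word from that line, and
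\emph{lacks} it otherwise.

\begin{definition}
$\Pi$ is \emph{rich} for $\gL$ if it has
\begin{itemize}
\item \Uni, \Spy\ and \Anc, when $\gL$ is $\Hl(\down)$;
\item \Uni\ and \SpyAt, when $\gL$ is $\Hl(@,\down)$;
\item \Uni, when $\gL$ has converse or global modalities.
\end{itemize}
\end{definition}

We begin by showing that rich fragments can describe bijections, and hence
infinite models.

A \emph{tiling problem} $T$ is a finite set of tiles with two binary
relations $\mathit{hor}$ and $\mathit{ver}$, which must hold between
horizontal and between vertical neighbours. A \emph{colour} is an element of
$\mathbb{Z}_3^2$. With $e_1=(1,0)$ and $e_2=(0,1)$, two colours, or two
points of a grid, are \emph{adjacent} if they differ by $\pm e_1$, $\pm e_2$
or $\pm(e_1+e_2)$.

Number the pairs of a colour and a tile from $1$ to $n$, and keep $0$ for the
spy. These \emph{labels} are represented by the macros $c_0,\dots,c_n$:
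$$
\begin{array}{lll}
h_j & \equiv & \di(\di^j\top\wedge\bx^{j+1}\bot)\\
c_j & \equiv & \di^{n+1}\top\wedge h_j\wedge
               \bigwedge_{0\le i\le n,\ i\neq j}\neg h_i
\end{array}
$$
They are mutually exclusive and contain no variables. A colour $p$ or a tile
$t$ abbreviates the disjunction of the labels in which it occurs. We also
write
$$\di_p\psi\equiv\di(p\wedge\psi)\qquad\qquad
  \bx_p\psi\equiv\bx(p\ra\psi).$$
A nominal $s$ names the spy. The macro $J\psi$ goes to the spy and checks
$\psi$ there. It is $@_s\psi$ if $\gL$ has $@$. Otherwise it is either
$\di(s\wedge\psi)$ or $\di s\wedge\bx(s\ra\psi)$.

In the following formulas, $p$ and $q$ range over adjacent colours. The first
three have no variables:
\begin{enumerate}
\item $s\wedge\di p$
\item $\bx_p\di q$
\item $\bx_p\bigvee_t\big(t\wedge
   \di_{p+e_1}\bigvee_{\mathit{hor}(t,t')}t'\wedge
   \di_{p+e_2}\bigvee_{\mathit{ver}(t,t')}t'\big)$
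\end{enumerate}
The next ones have a variant for each choice of $Q$ and $J$:
\begin{enumerate}
\setcounter{enumi}{3}
\item $\bx_p\down x.\,Q_q\bx_p\,x$
\item $\bx_pQ_q\down y.\,J\di_q\,y$
\item $\bx_p\down x.\,J\di_qQ_p\,x$
\item $\bx_p\bx_q\down y.\,\di_p\bx_q\,y$
\item $\bx_p\down x.\,\di_q(\bx_p\,x\wedge\down y.\,\di_p\bx_q\,y)$
\item $\bx_p\down x.\,\di_q(\bx_p\,x\wedge\down y.\,J\di_q\,y)$
\item $\bx_p\bx_q\di^-s$
\end{enumerate}
Let $Bij(T)$ be the conjunction of those variants of 1--10 that belong to
$\gL[\Pi]$. A \emph{cell} is a coloured successor of the spy. If $\gL$ has
global modalities, we instead make the leading box of 2--10 global, and call
every coloured state a cell.

A tiling of $\mathbb{Z}^2$, or of a torus $\mathbb{Z}_{3m}^2$, gives a
\emph{standard model}:
\begin{itemize}
\item adjacent points see each other;
\item the spy sees all points and is seen by them;
\item a point is labelled by its coordinates modulo $3$ and its tile;
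\item a state that should have label $j$ sees the start of a private one-way
      chain of $j+1$ new states.
\end{itemize}
Chain states falsify $\di^{n+1}\top$, so they have no label. All other states
start infinite paths, so they satisfy exactly the intended $c_j$. A point has
exactly one successor of each adjacent colour, and this successor sees it
back. Hence \emph{all} variants of 1--10 hold at the spy.

Now let $\Pi$ be rich and take any model of $Bij(T)$. We show that its cells
behave in the same way. For states $a,b$ of adjacent colours, write $b\rhd a$
if $b$ has no successor of the colour of $a$ except possibly $a$. If moreover
$b$ is a cell, then it does see $a$, by (2).

Fix a cell $a$ of colour $p$ and an adjacent colour $q$. By \Uni, a variant
of (4) is present. With (2) it gives, for every such $a$ and $q$:
\begin{equation}\tag{$*$}
\mbox{some $q$-successor $b$ of $a$ satisfies $b\rhd a$.}
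\end{equation}
It is enough to find a \emph{cell} $b$ of colour $q$ with $b\rhd a$. Indeed,
$a$ is then the only $p$-successor of $b$, and ($*$) applied to $b$ gives
$a\rhd b$. There are three ways to find one.
\begin{itemize}
\item[(a)] Formula (6) with $Q=\bx$ asserts that it exists.
\item[(b)] Formula (9) asserts it too. Also, the state $b$ in ($*$) is a cell
  if we have (5) with $Q=\bx$, or (10), or global modalities.
\item[(c)] Suppose that we have a variant of (5) or (6), and that
  \begin{equation}\tag{$**$}
  \mbox{every $q$-successor $b$ of $a$ satisfies $b\rhd a$}
  \end{equation}
  holds for all $a$ and $q$. With (5), one of these successors is a cell.
  With (6) and $Q=\di$, some cell $b$ of colour $q$ sees $a$. Then ($**$) for
  $b$ gives $a\rhd b$, so $a$ sees $b$, and ($**$) for $a$ gives $b\rhd a$.
\end{itemize}
Property ($**$) is formula (4) with $Q=\bx$. It also follows from (8), and
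from (7) with ($*$). Both give a $q$-successor $b$ of $a$ with $b\rhd a$, and
a $p$-successor $a'$ of $b$ with $a'\rhd b$. Then $a'=a$, so $b$ is the only
$q$-successor of $a$.

One of the three cases always applies. With converse or global modalities it
is (b). In the other two languages, a variant of (5) or (6) is present by
\SpyAt\ or \Spy, so (c) applies if $\Pi$ has $\bx\down\bx\bx$. Suppose it
does not. Then it has $\bx\down\di\bx$, which in $\Hl(@,\down)$ gives (a). In
$\Hl(\down)$, \Anc\ must come from one of these words:
$$
\begin{array}{ll}
\bx\down\di\di\bx & \mbox{case (a)}\\
\bx\bx\down Q\di \mbox{ or } \bx\down\di\down Q\di &
   \mbox{case (b), by (5) or (9)}\\
\bx\bx\down\di\bx \mbox{ or } \bx\down\di\down\di\bx &
   \mbox{case (c), by (7) or (8).}
\end{array}
$$

\begin{lemma}\label{bij}
Let $\Pi$ be rich for $\gL$. In every model of $Bij(T)$, a cell $a$ of colour
$p$ has exactly one successor of each adjacent colour. That successor is a
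cell, and $a$ is its only successor of colour $p$.
\end{lemma}

Write $\rt(a)$ and $\up(a)$ for the successors of colours $p+e_1$ and
$p+e_2$. Both maps are injective. Take three tiles $t_-,t_0,t_+$, let
$\mathit{ver}$ be equality, and let $\mathit{hor}$ consist of $(t_-,t_-)$,
$(t_-,t_0)$, $(t_0,t_+)$ and $(t_+,t_+)$. Then $Bij(T)\wedge\di t_0$ has a
standard model on $\mathbb{Z}^2$. In any of its models, iterating $\rt$ from
a cell with tile $t_0$ never leads back to that cell, by (3). So there are
infinitely many cells.

\begin{theorem}\label{inf}
If $\Pi$ is rich for $\gL$, then $\gL[\Pi]$ lacks the finite model property.
\end{theorem}

\section{Undecidability with all the ingredients}

Suppose that $\Pi$ is rich and has \Tri. It remains to make $\rt$ and $\up$
commute. Walking around a square would take four steps, so we cut it into two
triangles, as in Figure~\ref{square}. For $q\in\{p+e_1,p+e_2\}$ and
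$r=p+e_1+e_2$, consider:
\begin{enumerate}
\setcounter{enumi}{10}
\item $\bx_p\down x.\,Q_qQ_rQ_p\,x$
\end{enumerate}
The leading box is again global when possible. Let $Grid(T)$ be $Bij(T)$
together with the variants of (11) that belong to $\gL[\Pi]$. All variants
hold in the standard models.

\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}
\node (a) at (0,0) {$p$};
\node (b) at (3,0) {$p+e_1$};
\node (c) at (0,1.8) {$p+e_2$};
\node (d) at (3,1.8) {$r$};
\draw (a) -- (b);
\draw (b) -- (d);
\draw (a) -- (c);
\draw (c) -- (d);
\draw[dashed] (a) -- (d);
\end{tikzpicture}
\end{center}
\caption{Two triangles share a diagonal}
\label{square}
\end{figure}

In any model of $Grid(T)$, let $a$ be a cell of colour $p$. By
Lemma~\ref{bij}, all variants of (11) say the same thing: both
$\up(\rt(a))$ and $\rt(\up(a))$ see $a$. By the lemma again, each of them is
the only $r$-successor of $a$, so they are equal. By (3), the tiles of the
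cells $\rt^i(\up^j(a))$ therefore form a tiling of $\mathbb{N}^2$.

\begin{lemma}
Let $\Pi$ be rich for $\gL$ and have \Tri. If $T$ tiles a torus, then
$Grid(T)$ has a finite model. If $Grid(T)$ has a model, then $T$ tiles
$\mathbb{N}^2$.
\end{lemma}

The problems that tile a torus and those that do not tile $\mathbb{N}^2$ are
recursively inseparable, by a theorem of Gurevich and
Koryakov~\cite{GK,BGG}.

\begin{theorem}\label{undec}
If $\Pi$ is rich for $\gL$ and has \Tri, then satisfiability and finite
satisfiability for $\gL[\Pi]$ are undecidable.
\end{theorem}

\section{Decidability with an ingredient missing}

We now treat the fragments that lack an ingredient. We may assume that
propositional symbols are present. All our languages translate into
first-order logic, so the finite model property implies decidability.

Let $\varphi\in\gL[\Pi]$, with each variable bound once. A position in
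$\varphi$ is \emph{outer} if it is not below a box. Put a vacuous binder at
the root and just after each outer diamond. Then replace each outer
$\down x.\psi$ by $i\wedge\psi[i/x]$, with a fresh nominal $i$. The new
formula implies the old one. Conversely, a successful evaluation of the old
formula visits each outer position at most once, which tells us where to put
the new nominals. So both are satisfiable on the same frames.

We call the result \emph{prepared}. It still belongs to $\gL[\Pi]$. Every
binder is now below a box, and the root and the targets of outer diamonds are
named.

A subformula is \emph{closed} if it has no free variable. Take a unary
predicate $P_\delta$ for each closed subformula $\delta$ of the prepared
$\varphi$. Let $\delta^\circ(x)$ be the standard first-order translation of
$\delta$, except that its maximal closed proper subformulas are translated by
their predicates. Nominals become constants, while $\down$ and $@$ only
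select terms. Each remaining modality becomes
$$\exists z(\gamma(u,z)\wedge\dots)\qquad\mbox{or}\qquad
  \forall z(\gamma(u,z)\ra\dots),$$
where $u$ is the current term and the \emph{guard} $\gamma(u,z)$ is $Ruz$,
$Rzu$ or $\top$. The symbol $R$ occurs only in guards. Put
$$\Theta ~\equiv~ \exists x\,P_\varphi(x)\wedge
  \bigwedge_\delta\forall x\,(P_\delta(x)\ra\delta^\circ(x)).$$
A model of $\varphi$ satisfies $\Theta$ if each $P_\delta$ denotes the truth
set of $\delta$. The new predicates occur positively in each $\delta^\circ$,
so in a model of $\Theta$ each $P_\delta$ implies $\delta$, by induction.
Hence $\varphi$ and $\Theta$ are satisfiable on the same frames.

Quantifiers can be nested in $\delta^\circ$ only if $\delta$ begins with a
binder. That binder is below a box, and every modality translated in
$\delta^\circ$ is then above a variable. Therefore:
\begin{quote}
($\dagger$) If $k\geq2$ nested quantifiers of $\delta^\circ$ come from
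modalities $Q_1,\dots,Q_k$, then $\Pi$ has $\bx\down Q_1\dots Q_k$.
\end{quote}

\paragraph{No triangle.}
If $\Pi$ lacks \Tri, each $\delta^\circ(x)$ has quantifier depth at most two,
by ($\dagger$). Call the quantified variables $y$ and $z$. Up to negation, an
inner quantifier has the form $\exists z(\gamma(u,z)\wedge\beta)$. Here $u$
is $x$, $y$ or a constant, and $\beta$ is a Boolean combination of equalities
and unary atoms.

The cases $z=x$ and $z=y$ need no quantifier. For the remaining case, put
$\beta$ in disjunctive normal form and move out the literals that do not
mention $z$. We are left with formulas
$$\exists z\,(z\neq x\wedge z\neq y\wedge\gamma(u,z)\wedge\beta'(z)).$$
Such a formula says that $\gamma(u,z)\wedge\beta'(z)$ has more solutions $z$
in the whole model than in $\{x,y\}$. So it is a Boolean combination of
quantifier-free formulas in $x,y$ and of the formulas
$\exists^{\geq k}z(\gamma(u,z)\wedge\beta'(z))$ for $k\leq3$. The latter have
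at most one free variable, so $z$ can be renamed to $x$ or $y$.

After replacing constants by singleton predicates, $\Theta$ is a sentence of
two-variable logic with counting. Satisfiability and finite satisfiability
are decidable for that logic~\cite{GOR,PH}.

\begin{lemma}\label{notri}
For every hybrid language $\gL$, if $\Pi$ lacks \Tri, then satisfiability and
finite satisfiability for $\gL[\Pi]$ are decidable.
\end{lemma}

\paragraph{No uniqueness.}
If $\Pi$ lacks \Uni, then by ($\dagger$) no universal quantifier of
$\delta^\circ$ is below another quantifier. So $\delta^\circ(x)$ is a
positive Boolean combination of formulas $\varepsilon(x)$ and of
\emph{constraints}
$$\forall y\,(\gamma(u,y)\ra\varepsilon(x,y)),$$
where $u$ is $x$ or a constant, and each $\varepsilon$ is existential and
positive in $R$. We make a model symmetric by adding edges, and then shrink
it.

Let $\gM\models\Theta$. The \emph{type} of a state records its unary
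predicates, the constants that denote it, its edges to and from constants,
and the constraints that it satisfies. Let $\gM^+$ be $\gM$ with $R$ closed
under all type-preserving permutations of the states. These permutations are
automorphisms of $\gM^+$. The edges at constants do not change, and true
instances of each $\varepsilon$ remain true.

Suppose that $a$ satisfies a constraint in $\gM$. We check that it still does
in $\gM^+$. This is clear if $\gamma$ is $\top$ or $u$ is a constant, since
the range of $y$ is unchanged. Otherwise let $\gamma(a,b)$ hold in $\gM^+$.
Then $(a,b)=(\pi a',\pi b')$, where $\pi$ preserves types and
$\gamma(a',b')$ holds in $\gM$. The state $a'$ has the type of $a$, so it
satisfies the constraint in $\gM$. Thus $\varepsilon(a',b')$ holds in $\gM$
and in $\gM^+$, and applying $\pi$ gives $\varepsilon(a,b)$. Hence
$\gM^+\models\Theta$.

Let $k$ be the quantifier depth of $\Theta$. Keep $k$ states of each type, or
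all of them if there are fewer. In the $k$-round Ehrenfeucht--Fra\"iss\'e
game between $\gM^+$ and this substructure, the second player can preserve
types and equalities. The resulting map extends to an automorphism of
$\gM^+$, so it is a partial isomorphism. The substructure therefore satisfies
$\Theta$.

\begin{lemma}\label{nouni}
For every hybrid language $\gL$, if $\Pi$ lacks \Uni, then every satisfiable
$\varphi\in\gL[\Pi]$ has a model with $2^{O(|\varphi|)}$ states.
\end{lemma}

\paragraph{No spy.}
Let $\gL=\Hl(@,\down)$ and let $\Pi$ lack \SpyAt, or let $\gL=\Hl(\down)$ and
let $\Pi$ lack \Spy. This time we remove edges.

The \emph{depth} of a position in the prepared $\varphi$ is the number of
modalities above it, not counting outer diamonds. Call a formula \emph{flat}
if all its modalities lie within closed subformulas. Each subformula
$\di\chi$ at depth $d\geq1$ is of one of two kinds:
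\begin{itemize}
\item[(i)] all free variables of $\chi$ denote the current state;
\item[(ii)] $\chi$ is flat, and each of its free variables denotes the
  current state or is bound at depth $1$.
\end{itemize}
If $\chi$ is closed we have (i). Suppose it is not. In $\Hl(@,\down)$, the
absence of $\bx\down\di Q$ makes $\chi$ flat, and the absence of
$\bx Q\down\di$ puts the binders at depth $1$. In $\Hl(\down)$ there are no
jumps, so the variables bound at depth $d$ denote the current state. If
$\chi$ has another free variable, then the absence of $\bx\down Q\di Q$ makes
$\chi$ flat, and the absence of $\bx Q\down Q\di$ puts the binder of every
such variable at depth $1$.

Let $\gM$ be a model of $\varphi$, and let $\varphi$ have $m$ variables and
modal depth $k$. The \emph{type} of a state is now the set of nominals and
closed subformulas true there. For each state $a$ choose a finite set $w(a)$
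of successors, consisting of
\begin{itemize}
\item $m+1$ successors of each type, or all of them if there are fewer;
\item a witness for each subformula $\di\chi$ that is true at $a$ when all
  variables denote $a$.
\end{itemize}
Let $W_0$ be the set of states named in $\varphi$, and let
$W_{j+1}=W_j\cup\bigcup_{a\in W_j}w(a)$. The \emph{level} $l(a)$ is the least
$j$ with $a\in W_j$. The model $\gN$ has the states $W_k$ and those edges
$(a,b)$ of $\gM$ for which $l(b)\leq l(a)+1$.

While $\varphi$ is evaluated in $\gN$, a position at depth $d$ is reached
only at states of level at most $d$. Likewise, a variable bound at depth $d$
has a value of level at most $d$. We show by induction on subformulas that,
for the states and assignments so reached, truth in $\gM$ implies truth in
$\gN$. Literals, Boolean connectives, $\down$ and $@$ are immediate. Boxes
survive the removal of edges, and outer diamonds lead to $W_0$.

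Consider $\di\chi$ at a state $a$. In case (i), $w(a)$ contains a witness. In
case (ii), let $b$ be a witness in $\gM$. If $b$ is the value of a free
variable, then $b=a$ or $l(b)\leq1$, so the edge $(a,b)$ has been kept.
Otherwise $w(a)$ contains a state $b'$ of the same type that is not the value
of a free variable. A flat formula cannot tell $b'$ from $b$, so $b'$ is a
witness.

\begin{lemma}\label{nospy}
If $\gL=\Hl(@,\down)$ and $\Pi$ lacks \SpyAt, or $\gL=\Hl(\down)$ and $\Pi$
lacks \Spy, then every satisfiable $\varphi\in\gL[\Pi]$ has a model with
$2^{O(|\varphi|^2)}$ states.
\end{lemma}

\paragraph{No anchor.}
Finally, let $\gL=\Hl(\down)$ and let $\Pi$ lack \Anc. A state can still ask
for a successor that sees only itself in return. We show that such a
successor can be a private copy, hidden from the spy. We first simplify
$\varphi$ in three steps.

First, take a fresh propositional symbol $\ell$. Throughout $\varphi$,
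replace $\di\chi$ by $(\ell\wedge\chi)\vee\di\chi$ and $\bx\chi$ by
$(\neg\ell\vee\chi)\wedge\bx\chi$. The new words are subwords of the old
ones. Models of the old formula correspond to irreflexive models of the new
one, with $\ell$ marking the loops. From now on all models are irreflexive.

Second, consider a variable whose occurrences are all at most one modality
below its binder. By irreflexivity each occurrence is equivalent to $\top$ or
$\bot$, so we remove the variable and its binder. Then we prepare the
formula. Each remaining binder has a box above it, and is followed by two
modalities in some word. Since $\bx\bx\down QQ$ is absent, it is below
exactly one box. Since $\bx\down\di\down QQ$ is absent too, no modality
separates two nested binders. Nested binders thus name the same state, and we
merge them. One variable $x$ now suffices.

Third, replace each $\down x.\psi$ by
$$\textstyle\bigvee_i(i\wedge\psi[i/x])~\vee~
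  \down x.(\psi\wedge\bigwedge_i\neg i),$$
where $i$ ranges over the nominals of $\varphi$. Formulas that begin with a
binder are now false at named states.

Say that a binder-free formula has \emph{rank 0} if no box stands above $x$
in it. It has \emph{rank 1} if it is a positive Boolean combination of
formulas $\chi$ and $\bx\chi$ with $\chi$ of rank 0. Since $\bx\down\bx\bx$
and $\bx\down\di\di\bx$ are absent, the scope of each binder is a positive
Boolean combination of formulas $\chi$ and $\di\chi$ with $\chi$ of rank 1.

Let $\gM$ be a model of $\varphi$. Write $\gM,b\models_a\psi$ if $\psi$ holds
at $b$ when $x$ denotes $a$. The \emph{type} of $a$ records its nominals, its
propositional symbols, the named states that see it, and the subformulas
$\psi$ with $\gM,a\models_a\psi$. Write $(a,b)\approx(a',b')$ if the types
agree componentwise, and $a=b$ exactly when $a'=b'$.

Let $N$ contain three states of each type, or all of them if there are fewer.
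We build a finite irreflexive model $\gN$ as follows.
\begin{itemize}
\item It contains $N$. There, $a$ sees $b$ if $a\neq b$ and some edge of
  $\gM$ leads from the type of $a$ to the type of $b$.
\item For each unnamed $a\in N$ and each binder-free subformula $\di\chi$
  with $\gM,a\models_a\di\chi$, choose a witness $v$. If $v$ is unnamed, add
  a \emph{copy} $v^a$, with the valuation and type of $v$. It is seen only by
  $a$. It sees each $z'\in N$ such that $(a,z')\approx(a,z)$ for some
  successor $z$ of $v$ in $\gM$.
\end{itemize}
In $\gN$, a named state sees exactly its $\gM$-successors in $N$. The next
five claims are proved in order, each by induction on $\psi$. We give the
modal cases.
\begin{enumerate}
\item[(A)] \emph{A closed binder-free subformula $\psi$ true at $b$ in $\gM$
  is true at all states of $\gN$ with the type of $b$.}

  For boxes, every edge of $\gN$ joins the types of an edge of $\gM$. For
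  diamonds, each state of $\gN$ sees every type that its original sees in
  $\gM$.

\item[(B)] \emph{Let $\psi$ have rank 0 and $\gM,b\models_a\psi$. Then
  $\gN,b'\models_{a'}\psi$ whenever $a',b'\in N$ and
  $(a',b')\approx(a,b)$. Also $\gN,b^a\models_a\psi$ if the copy $b^a$
  exists.}

  Closed formulas are covered by (A). Let $z\neq b$ witness a diamond at $b$.
  Since we kept three states of each type, there is $z'\in N\setminus\{b'\}$
  with $(a',z')\approx(a,z)$, and $b'$ sees it. Likewise, $b^a$ sees some
  $z'$ with $(a,z')\approx(a,z)$.

\item[(C)] \emph{Let $\psi$ have rank 1, let $a\in N$ be unnamed, and let
  $\gM,b\models_a\psi$. Then $\gN,b\models_a\psi$ if $b$ is named or $b=a$.
  Also $\gN,b^a\models_a\psi$ if the copy $b^a$ exists.}

  Let $\psi=\bx\chi$ with $\chi$ of rank 0. At a named state or a copy, (B)
  applies directly to every successor. It also applies to the copies seen by
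  $a$. If $a$ sees $z\in N$, then $(a,z)\approx(a_0,z_0)$ for some edge
  $(a_0,z_0)$ of $\gM$. As $a_0$ has the type of $a$, we have
  $\gM,z_0\models_{a_0}\chi$, and (B) applies again.

\item[(D)] \emph{A subformula $\down x.\psi$ true at $a\in N$ in $\gM$ is
  true at $a$ in $\gN$.}

  The state $a$ is unnamed. By (C), only the parts $\di\chi$ of $\psi$ need
  attention. The state $a$ sees the chosen witness if it is named, and its
  copy otherwise. In both cases (C) gives $\chi$.

\item[(E)] \emph{A closed subformula $\psi$ below a box that is true at
  $a\in N$ in $\gM$ is true at $a$ in $\gN$.}

  No binder is below two boxes, so $\psi$ is built by $\wedge$, $\vee$ and
  $\di$ from formulas covered by (A) and (D). For a diamond, $a$ sees a state
  of $N$ with the type of the witness.
\end{enumerate}
The outer part of $\varphi$ is evaluated at named states. Its diamonds lead
to named states, and its boxes range over $\gM$-successors in $N$. By (E),
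$\gN$ is a model of $\varphi$.

\begin{lemma}\label{noanc}
If $\Pi$ lacks \Anc, then $\Hl(\down)[\Pi]$ has the finite model property.
\end{lemma}

Theorems~\ref{inf} and~\ref{undec} and Lemmas~\ref{notri}--\ref{noanc} cover
every case.

\begin{theorem}\label{main}
Let $\gL$ be a hybrid language and let $\Pi\subseteq\{\bx,\di,\down\}^*$.
\begin{enumerate}
\item If $\Pi$ is not rich for $\gL$, then $\gL[\Pi]$ has the finite model
  property and is decidable.
\item If $\Pi$ is rich and lacks \Tri, then $\gL[\Pi]$ lacks the finite model
  property, but satisfiability and finite satisfiability are decidable.
\item If $\Pi$ is rich and has \Tri, then both problems are undecidable.
\end{enumerate}
\end{theorem}

No ingredient is redundant. Each of the following sets lacks only what is
indicated:
$$
\begin{array}{ll@{\qquad}ll}
\{\bx\bx\down\di\di\di\} & \mbox{\Uni} &
\{\bx\down\bx\bx,\ \bx\bx\down\di\di\} & \mbox{\Tri}\\
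\{\bx\down\bx\bx\bx\} & \mbox{\Spy, \SpyAt} &
\{\bx\down\di\bx,\ \bx\down\di\di\di\} & \mbox{\Anc}
\end{array}
$$
So the number of maximal decidable fragments $\gL[\Pi]$ is four for
$\Hl(\down)$, three for $\Hl(@,\down)$, and two for the other hybrid
languages.

\section{The fragments of $\simple$}

We write $\simple$ in negation normal form too, with $\top$ and $\bot$ as
primitives. For $\Pi\subseteq\{\bx,\di\}^*$, let $\gB[\Pi]$ consist of the
formulas in which the modalities above each occurrence of $\kn$ form a
subword of a member of $\Pi$.

Let $\Pi^\down$ be obtained by writing $\down$ before every letter. The usual
translation~\cite{AFFM} maps $\gB[\Pi]$ into $\Hl(\down)[\Pi^\down]$. It
starts with $X=\emptyset$, commutes with the connectives, and has the clauses
$$
\begin{array}{lll}
{\sf Tr}_X(Q\psi) & = & \down x.\,Q\,{\sf Tr}_{X\cup\{x\}}(\psi)
   \quad\mbox{with $x$ fresh}\\
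{\sf Tr}_X(\kn) & = & \bigvee_{x\in X}x.
\end{array}
$$
The set $\Pi^\down$ has \Uni\ exactly when $\Pi$ has a word $\bx Q\bx$. It
has \Spy\ exactly when $\Pi$ has a word $\bx QQ\di$ or $\bx Q\di Q$. If
either is missing, Theorem~\ref{main} gives the finite model property.

Suppose that both are present. Then $\Pi^\down$ has a word
$\bx\down Q\down Q\down Q$, which supplies \Tri\ and \Anc. Take the formula
$Grid(T)$ of $\Hl(\down)[\Pi^\down]$. Delete its binders and replace its
variables by $\kn$. Replace $s$ by $c_0$ in (1), and by $c_0\wedge\kn$ inside
$J$. The result is in $\gB[\Pi]$. In particular the new tests inside $J$ are
allowed, because $J$ is always followed by a diamond.

Labels do not depend on the memory. Whenever (4)--(9) or (11) tests a
variable, exactly one earlier state of the walk has the colour of the current
state, namely the value of that variable. Likewise, the only earlier state
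with label $c_0$ is the initial one. So the new formula holds at a state
exactly when that state has label $c_0$ and, once named $s$, satisfies
$Grid(T)$. The reduction of Theorem~\ref{undec} therefore goes through.

\begin{theorem}\label{memory}
If $\Pi$ has a word $\bx Q\bx$, and also a word $\bx QQ\di$ or $\bx Q\di Q$,
then satisfiability and finite satisfiability for $\gB[\Pi]$ are undecidable.
Otherwise $\gB[\Pi]$ has the finite model property and is decidable, even if
propositional symbols are added.
\end{theorem}

Thus the two maximal decidable fragments are given by
$$\di^*\bx\bx\di^*\qquad\mbox{and}\qquad
  \di^*\bx\di\bx^*\ \cup\ \di^*\bx\bx\di\ \cup\ \di^*\bx\di\di.$$
There are eight minimal undecidable ones. Four are given by the single words
$\bx\bx\bx\di$, $\bx\bx\di\bx$, $\bx\di\bx\di$ and $\bx\di\di\bx$. The other
four pair one of $\bx\bx\bx$, $\bx\di\bx$ with one of $\bx\bx\di\di$,
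$\bx\di\di\di$.

\section{Closing Remarks}\label{closing}

We have counted only the operators above variables. One may instead count
those on every branch of a formula, as in~\cite{tCF}. With propositional
symbols, this leaves the classification of $\Hl(\down)$, of $\Hl(@,\down)$
and of the memory logic unchanged. The fragments get smaller, so the positive
results persist. In the negative ones, labels can be made propositional. Then
(1)--(3) contribute only subwords of $\bx\di$, and every branch of the other
conjuncts is a subword of a word already counted. In particular, these three
logics are decidable at modal depth three and undecidable at modal depth
four.

The two earlier restrictions on nesting now appear as two different missing
ingredients. The $\bx\down\bx$-free fragment lacks \Uni. It is not maximal,
since a box is harmless when it is the first modality after the binder, as in
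the example of Section~1. The restriction of Gor\'in and Schr\"oder keeps
every $\delta^\circ$ at quantifier depth two, which is all that the proof of
Lemma~\ref{notri} uses. The fragments without a spy are of a third kind: they
allow arbitrarily many boxes and binders to alternate.

Several questions remain. Lemmas~\ref{nouni} and~\ref{nospy} place their
fragments in {\sc NExpTime}, but we have not classified the decidable
fragments by complexity. The boundary may also move on special frames, or in
hybrid languages without nominals. Finally, one can count all branches and
also forbid propositional symbols. Then the chains that encode labels must
themselves fit the pattern, and we do not know the resulting classification.

\begin{thebibliography}{99}

\bibitem{ABM} C.~Areces, P.~Blackburn and M.~Marx.
A road-map on complexity for hybrid logics. In \emph{Proc.\ CSL}, 1999.

\bibitem{AtC} C.~Areces and B.~ten Cate.
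Hybrid logics. In \emph{Handbook of Modal Logic}. Elsevier, 2007.

\bibitem{AFFM} C.~Areces, D.~Figueira, S.~Figueira and S.~Mera.
The expressive power of memory logics.
\emph{Review of Symbolic Logic}, 4(2), 2011.

\bibitem{BCGM} N.~Bezhanishvili, B.~ten Cate, A.~Ganguly and A.~Meier.
Modal fragments. arXiv:2603.05055, 2026.

\bibitem{BS} P.~Blackburn and J.~Seligman.
Hybrid languages. \emph{Journal of Logic, Language and Information}, 4, 1995.

\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich.
\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{tCF} B.~ten Cate and M.~Franceschet.
On the complexity of hybrid logics with binders. In \emph{Proc.\ CSL}, 2005.

\bibitem{CM} M.~Cialdea Mayer.
A proof procedure for hybrid logic with binders, transitivity and relation
hierarchies. arXiv:1312.2894, 2013.

\bibitem{Gor} V.~Goranko.
Temporal logic with reference pointers. In \emph{Proc.\ ICTL}, 1994.

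\bibitem{GS1} D.~Gor\'in and L.~Schr\"oder.
Narcissists are easy, stepmothers are hard. In \emph{Proc.\ FoSSaCS}, 2012.

\bibitem{GS2} D.~Gor\'in and L.~Schr\"oder.
Extending $\mathcal{ALCQ}$ with bounded self-reference.
In \emph{Advances in Modal Logic}, 2012.

\bibitem{GOR} E.~Gr\"adel, M.~Otto and E.~Rosen.
Two-variable logic with counting is decidable. In \emph{Proc.\ LICS}, 1997.

\bibitem{GK} Y.~Gurevich and I.~Koryakov.
Remarks on Berger's paper on the domino problem.
\emph{Siberian Mathematical Journal}, 13, 1972.

\bibitem{Hof} G.~Hoffmann.
Undecidability of a very simple modal logic with binding.
arXiv:1508.03630, 2015.

\bibitem{Marx} M.~Marx.
Narcissists, stepmothers and spies.
In \emph{Proc.\ Description Logics}, 2002.

\bibitem{MMSTWW} A.~Meier, M.~Mundhenk, T.~Schneider, M.~Thomas, V.~Weber and
F.~Weiss. The complexity of satisfiability for fragments of hybrid logic,
Part~I. arXiv:0906.1489, 2009.

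\bibitem{MSSW} M.~Mundhenk, T.~Schneider, T.~Schwentick and V.~Weber.
Complexity of hybrid logics over transitive frames. arXiv:0806.4130, 2008.

\bibitem{PH} I.~Pratt-Hartmann.
Complexity of the two-variable fragment with counting quantifiers.
\emph{Journal of Logic, Language and Information}, 14, 2005.

\end{thebibliography}

\end{document}
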